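# Learning Simple Causal Structures with Hidden Variables

Claude

*Autonomous unpublished manuscript*

**Abstract**

Causal explanations often rest on variables that nobody has measured. When the causal structure is a tree, such variables can be discovered efficiently. This paper obtains a counterpart for *simple* dags, in which at most one directed path leads from any node to any other, assuming linear mechanisms and non-Gaussian noise. Suppose that every node has at most $k$ parents and every hidden node has at least two children. For almost all coefficients, the observed cumulants of order $24k$ determine the number of hidden variables, all links, and all directions, and the network is recovered from them in time polynomial for fixed $k$. The order does not depend on the size or depth of the network. No pure children are required, and the number of hidden variables may be an arbitrarily high power of the number observed. We also settle the worst case. At depth $L$, order $\Theta(kL)$ is necessary and sufficient, and we give upper and lower bounds on the sample size that agree up to a constant in the exponent.

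## 1 Introduction

Symptoms are explained by diseases, and associations among diseases are explained by risk factors still further from view. A learner who sees only the symptoms must decide how many causes there are before asking how they are connected. The task is hardest when causes overlap, so that no measurement reflects one of them alone.

Pearl and Tarsi [13] showed how to recover a tree with hidden variables. Geiger, Paz and Pearl [8] showed how to recover the following richer structures when nothing is hidden.

**Definition** A dag is *simple* if no two parents of a node have a common ancestor, where every node counts as its own ancestor. Equivalently, there is at most one directed path from any node to any other.

Their closing discussion asks for an extension of the Pearl–Tarsi algorithm to simple networks, and for an analysis of sensitivity to sampling error. We answer both questions for hidden variables in the linear non-Gaussian setting of [16].

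Consider four findings $f_1,\dots,f_4$. Diseases $d_1$ and $d_2$ both affect $f_1$ and $f_2$, while diseases $d_3$ and $d_4$ both affect $f_3$ and $f_4$. For each choice of one disease from each pair, a risk factor affects the two chosen diseases. This dag is simple. It has eight hidden and four observed variables, and it has no *pure child*, that is, no node with a single parent. If the construction is continued upward with eight parents per node, $n$ findings have $n^3$ hidden causes that are common to all of them.

We recover such networks under four assumptions:

1. Each variable is a linear function of its parents plus independent noise, and the noise has a non-zero cumulant of the order examined.
2. The dag is simple and each node has at most $k$ parents.
3. Each hidden node has at least two children.
4. The coefficients avoid a set of measure zero.

The third assumption is unavoidable, since a hidden node with fewer children can be deleted or merged into its child. Gaussian noise must be excluded as well: a covariance matrix has too few entries to determine the coefficients in these examples.

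The main result is that cumulants of order $24k$ suffice, however large or deep the network. The order of statistics needed is therefore governed by the number of *direct* causes of a variable, although the number of indirect causes is unbounded.

Earlier work falls into two groups. The first starts from the total effects of the noise terms, which the full distribution determines in principle [7, 11], and asks what they reveal about the graph [10, 14]. Adams, Hansen and Zhang [1] characterize the graphs that are then identifiable, and Dai et al. [5] characterize equivalence. Identifiability from the full distribution belongs to this line of work, and we do not claim it as new. These results leave the computation of the effects to overcomplete independent component analysis, without a bound on the order of statistics, the time, or the sample size.

The second group gives explicit procedures under further restrictions. Xie et al. [18] require pure children. Anandkumar et al. [2] require an expansion property, which makes each hidden layer smaller than the layer below. Schkoda, Robeva and Drton [15] use cumulants whose order exceeds the number of confounders of a pair of variables, and assume that hidden variables do not locally outnumber observed ones. Cai and Hara [4] build on the same pairwise rank conditions. In our example there are no pure children, the layers grow upward, and the number of confounders of a pair grows with $n$.

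Our algorithm uses a standard tensor decomposition [12], which succeeds when tensor powers of the effect vectors are linearly independent. Such independence is known for vectors that can be perturbed freely and separately [3, 9]. Ours cannot be. A node with two children contributes one free ratio and inherits the rest of its vector from nodes that it shares with others. The central step of this paper is to prove independence nonetheless, for every simple topology.

Section 2 fixes the model. Section 3 gives the algorithm and the theorems that justify it. Section 4 replaces assumption 4 by an explicit condition and determines the cost of recovery from samples.

## 2 Linear Networks: Background and Definitions

**Definition** A *linear network* consists of a dag $D$, a set $O$ of $n\ge2$ *observed* nodes, and equations

$$x_v=\sum_{p\to v} b_{pv}\,x_p+e_v,$$

where the coefficients $b_{pv}$ are non-zero and the noise terms $e_v$ are independent with mean zero. Nodes outside $O$ are *hidden*. Observed nodes may have children, hidden or observed.

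**Definition** A *$k$-dag* is a simple dag in which every node has at most $k$ parents and every hidden node has at least two children. A *$k$-network* is a linear network on a $k$-dag. We take $k\ge1$.

The observed vector is $x_O=\sum_v e_v m_v$. The *effect vector* $m_v\in\mathbb R^O$ is given by

$$m_v=\delta_v+\sum_{v\to c}b_{vc}\,m_c, \tag{1}$$

where $\delta_v$ is the coordinate vector of $v$ if $v$ is observed, and zero otherwise. Write $S(v)$ for the support of $m_v$.

In a simple dag the descendants of a node form a tree. Hence $m_v(i)$ is the product of the coefficients on the path from $v$ to $i$, the set $S(v)$ consists of the observed descendants of $v$, and the terms of (1) have disjoint supports. If $h$ is an ancestor of $q$, and $b_{h\leadsto q}$ is the product along the path between them, then

$$m_h|_{S(q)}=b_{h\leadsto q}\;m_q. \tag{2}$$

In a $k$-network, (1) also shows that a proper descendant has a strictly smaller support.

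**Definition** The *depth* of a $k$-dag is the least $L$ such that every node has a directed path of at most $L$ links to an observed node.

Every hidden node has a child with at most half its support, so $L\le\log_2 n$, although some paths may be much longer. The total number $N$ of nodes is thus at most $n(k+1)^L\le n^{1+\log_2(k+1)}$.

Let $\kappa_v$ be the cumulant of order $r$ of $e_v$. The observed cumulants of order $r$ form the tensor

$$C_r=\sum_v\kappa_v\,m_v^{\otimes r}.$$

Put $t=\lfloor (r-1)/2\rfloor$. For $u\in\mathbb R^O$, let $F_u$ be the $n^t\times n^t$ matrix obtained by contracting $r-2t$ indices of $C_r$ with $u$. The following is Jennrich's method.

**Theorem 1** [12, 3] *Suppose that every $\kappa_v$ is non-zero and the tensors $m_v^{\otimes t}$ are linearly independent. For almost all $u,u'$, the matrix $F_uF_{u'}^{+}$ has exactly $N$ non-zero eigenvalues, all simple, and their eigenvectors are the $m_v^{\otimes t}$.*

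Here $^+$ denotes the pseudoinverse. If $M$ has columns $m_v^{\otimes t}$, then $F_u=M\,\mathrm{diag}(\kappa_v\langle u,m_v\rangle^{r-2t})\,M^{\mathsf T}$, so the eigenvalues are $(\langle u,m_v\rangle/\langle u',m_v\rangle)^{r-2t}$.

To read the graph from the vectors, we exclude accidental instances of (2).

**Definition** A node $h$ *mimics* a node $q$ if $h$ is not an ancestor of $q$, yet $m_h|_{S(q)}$ is a non-zero multiple of $m_q$. A network is *free of mimicry* if no node mimics another.

## 3 The Main Result

The algorithm is told neither the number of hidden nodes nor anything about their arrangement.

**The Recovery Algorithm**

**Input:** The observed cumulant tensor $C_r$.
**Output:** A dag on observed and hidden nodes, with its coefficients.

1. Draw Gaussian vectors $u,u'$. Find the eigenvectors of $F_uF_{u'}^{+}$ with non-zero eigenvalues.
2. Write each eigenvector as a multiple of $z_v^{\otimes t}$, and create a node $v$ for it.
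3. Put $h\succeq q$ whenever $z_h$, restricted to the support of $z_q$, is a non-zero multiple of $z_q$.
4. For distinct $h,q$, draw $h\to q$ if $h\succeq q$ and no third node $g$ satisfies $h\succeq g\succeq q$.
5. For each $i\in O$, give the name $i$ to the least node whose vector is non-zero at $i$, and scale that vector so that $z_i(i)=1$. Declare the remaining nodes hidden.
6. Assign to $h\to q$ the coefficient $b$ for which $z_h=b\,z_q$ on the support of $z_q$.

**Theorem 2** *Let $D$ be a $k$-dag and let $r\ge24k$. For almost all coefficients, and for all noise terms with non-zero cumulants of order $r$, the algorithm returns $D$ with probability one, up to the names of the hidden nodes. It returns the coefficients up to the scales of the hidden variables. It uses $n^{O(r)}$ arithmetic operations and one eigendecomposition of a matrix of size $n^{O(r)}$.*

The uniform, Laplace and centered exponential distributions, for example, have non-zero cumulants of every even order. For such noise we may take $r=24k$, and the cost is $n^{O(k)}$.

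Theorem 2 follows from Theorem 1 and the next two theorems. Proofs are in the appendix.

**Theorem 3** *Let $D$ be any dag from which a $k$-dag can be obtained by deleting links, possibly none. For almost all coefficients, the tensors $m_v^{\otimes t}$, with $v$ ranging over all nodes, are linearly independent for every $t\ge12k-2$.*

Theorem 3 guarantees that steps 1 and 2 create exactly one node for each variable. Its proof draws complex coefficients at random and shows that tensor powers of the effect vectors are nearly orthogonal on average. Every subfamily then has rank greater than half its size, and doubling the power turns this into full independence.

**Theorem 4** *On every $k$-dag, almost all coefficients give a network free of mimicry. Given the effect vectors of any $k$-network free of mimicry, in any order and with any non-zero scales, steps 3 to 6 recover its dag and coefficients in the sense of Theorem 2.*

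Every link is oriented. In particular, a genuine link $a\to b$ is distinguished from a spurious association $a\leftarrow c\to b$ with $c$ hidden. The recovered network is also the most economical explanation of the data, even among rivals whose coefficients are chosen adversarially.

**Corollary 5** *Under the conditions of Theorem 2, every linear network with the same $C_r$ has at least as many nodes as $D$. If it is simple and has equally many nodes, then either its dag is $D$ or it has more links.*

The order in Theorem 2 is optimal up to a constant factor. Take two observed nodes with $k\ge2$ common hidden parents and generic coefficients. For $j\le k$, the $j$th powers of any $k+1$ of their effect vectors span all symmetric tensors of order $j$ in two variables. If one parent has sufficiently small noise, it can therefore be removed, and its contribution to the cumulants up to order $k$ absorbed by small changes in those of the other noise terms. Such changes are realizable when those terms have densities. A closely related calculation appears in [15].

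Theorem 3 does not require $D$ itself to be simple. With Theorem 1 it gives a result for general dags.

**Corollary 6** *Let $D$ be any dag that contains a $k$-dag on the same nodes, and let $r\ge24k$. For almost all coefficients and non-zero noise cumulants, steps 1 and 2 recover all effect vectors up to scale, at the cost stated in Theorem 2.*

These dags may be dense. For them, Corollary 6 supplies the total effects that the methods of [1, 5] take as their starting point.

## 4 Worst-Case Coefficients and Finite Samples

Freedom from mimicry is an explicit condition, whereas the exceptional set of Theorem 3 is not. The explicit condition suffices by itself if the order may grow with the depth.

**Theorem 7** *In every $k$-network of depth $L$ that is free of mimicry, the tensors $m_v^{\otimes t}$ are linearly independent for $t\ge k(L+1)+1$. The algorithm therefore recovers the network from $C_r$ whenever $r\ge2k(L+1)+3$ and every $\kappa_v$ is non-zero.*

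For sampled data the assumptions must be quantified. Scale every variable to have unit variance. The parents of a node are independent, so all coefficients and effects then have absolute value at most one.

**Definition** Let $0<\rho\le1/\max(n,r)$, and put $W(q)=\{i:|m_q(i)|\ge\rho\}$. A $k$-network of depth $L$ with unit variances has *margin $\rho$ at order $r$* if:

(a) Every directed path of at most $L+1$ links has a product of absolute value at least $\rho$.

(b) Whenever $h$ is not an ancestor of $q$, and for every real $\lambda$,
$$\max_{i\in W(q)}|m_h(i)-\lambda m_q(i)|\ \ge\ \rho\max_{i\in W(q)}|m_h(i)|.$$

(c) $|\kappa_v|\ge\rho^r$ for every node $v$, and $E\,x_i^{2r}\le\rho^{-2r}$ for every $i\in O$.

Every $k$-network that is free of mimicry, and has non-zero $\kappa_v$ and finite moments of order $2r$, has some positive margin.

**Theorem 8** *Let $r\ge2k(L+1)+3$. There is an algorithm which, given $r$ and $\rho$, recovers the dag of every $k$-network of depth $L$ with margin $\rho$ at order $r$, with probability at least $2/3$. It uses $\rho^{-O(r)}$ samples and time, where the implied constant is absolute.*

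The next theorem shows that both of these results are sharp up to constants, in the order and in the exponent respectively.

**Theorem 9** *Let $k,L\ge2$ and $0<\beta\le(8k)^{-2}$. Put $\rho=\beta^{L+1}$ and $r=2k(L+1)+4$. There are two $k$-networks of depth $L$ on $2^L$ observed nodes such that:*

1. *Both are free of mimicry, have all coefficients in $[\beta,3\beta]$, and have margin $\rho$ at order $r$.*
2. *They have different numbers of hidden nodes.*
3. *Their observed cumulants agree at all orders below $\lfloor k/2\rfloor L$.*
4. *Any test that identifies each of them with probability at least $2/3$ needs at least $\frac13\rho^{-kL/9}$ samples.*

In this range of parameters the optimal sample size is $\rho^{-\Theta(kL)}$. For fixed $k$ and $\beta$, with $L=\log_2n$, it is $n^{\Theta(\log n)}$. By contrast, hidden trees whose link correlations stay away from zero and one can be recovered from polynomially many samples [6]. Allowing a second parent changes the worst-case cost from polynomial to quasi-polynomial.

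## 5 Summary and Discussion

For linear non-Gaussian mechanisms, the discovery of hidden causes extends from trees to all simple dags of bounded in-degree. Two children per hidden node are enough, however extensively those children are shared. The order of cumulants required is $\Theta(k)$ for almost all coefficients. Under freedom from mimicry alone it is $\Theta(kL)$ for $k,L\ge2$.

Three limitations should be kept in mind. First, Pearl and Tarsi treated binary variables, and our results do not cover general discrete mechanisms. Second, the constant 24 has not been optimized, and Theorem 7 gives the smaller order for shallow networks. Third, the polynomial bound of Theorem 2 assumes exact cumulants, as the algorithm of [8] assumes exact independence statements.

Theorem 9 rules out a polynomial sample bound in the worst case. Whether randomly perturbed coefficients admit one remains open. The natural route is a quantitative form of Theorem 3, with an inverse-polynomial bound on the least singular value.

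## Appendix: Proofs

Equation (1) defines effect vectors for complex coefficients too. The following lemma uses them, with the Hermitian inner product.

**Lemma 10** *Let $D$ be a $k$-dag in which hidden nodes have exactly two children and observed nodes have none. At each hidden node, independently, draw the pair of outgoing coefficients uniformly from the unit sphere of $\mathbb C^2$. Put $s=6k-1$. Then every $m_v$ is a unit vector, and for every set $T$ of nodes,*

$$E\sum_{h,g\in T,\ h\ne g}|\langle m_h,m_g\rangle|^{2s}\le\tfrac{9}{10}|T|,$$

*where the sum is over ordered pairs.*

**Proof:** The terms of (1) have disjoint supports, so $\|m_v\|=1$ by induction. For a uniform pair $(b,b')$, the quantity $|b|^2=1-|b'|^2$ is uniform on $[0,1]$. Hence

$$\binom{i+i'}{i}\,E\,|b|^{2i}|b'|^{2i'}=\frac1{i+i'+1}. \tag{3}$$

*Comparable pairs.* If $h$ is an ancestor of $g$ at distance $d$, then (2) and (3) give $E|\langle m_h,m_g\rangle|^{2s}=(6k)^{-d}$. A node has at most $k^d$ ancestors at distance $d$. Counting both orders, these pairs contribute at most $2|T|\sum_{d\ge1}6^{-d}=\frac25|T|$.

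*Incomparable pairs.* Suppose that neither of $h,g$ is an ancestor of the other. Let $Q$ be the set of their common descendants that have no other common descendant as an ancestor. The sets $S(c)$, $c\in Q$, partition $S(h)\cap S(g)$.

For $c\in Q$, let $j_c\ge1$ and $\alpha_c$ be the length and the product of the path from $h$ to $c$. Let $d_c\ge1$ and $\gamma_c$ be those of the path from $g$ to $c$. By (2),

$$\langle m_h,m_g\rangle=\sum_{c\in Q}\overline{\alpha_c}\,\gamma_c .$$

The $\alpha_c$ involve only coefficients drawn at descendants of $h$ that are not descendants of $g$, and the reverse holds for the $\gamma_c$. The two families are therefore independent.

Expand the $s$th power over multi-indices $\nu=(\nu_c)_{c\in Q}$ with sum $s$. The last link of the path from $h$ to $c$ occurs in no other $\alpha_{c'}$, and the distribution is unchanged when its coefficient is multiplied by a complex number of modulus one. So distinct terms of the expansion are orthogonal, and

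$$E|\langle m_h,m_g\rangle|^{2s}=\sum_\nu P_h(\nu)P_g(\nu),\qquad P_h(\nu)=\binom s\nu E|\alpha^\nu|^2,\quad P_g(\nu)=\binom s\nu E|\gamma^\nu|^2 .$$

We need two facts about $P_h$. First, $\sum_c|\alpha_c|^2\le\|m_h\|^2=1$, so

$$\sum_\nu\frac{\nu_c}{s}P_h(\nu)=E\Big[|\alpha_c|^2\Big(\sum_{c'}|\alpha_{c'}|^2\Big)^{s-1}\Big]\le2^{-j_c}. \tag{4}$$

Second, consider the tree formed by the paths from $h$ to $Q$. For each non-leaf $v$ of this tree, let $\nu(v)$ be the sum of $\nu_c$ over the leaves below $v$. The multinomial coefficient is the product, over these $v$, of the binomial coefficients that divide $\nu(v)$ between the two children of $v$. A child outside the tree receives zero. By (3),

$$P_h(\nu)=\prod_v\frac1{\nu(v)+1}.$$

Put $\bar j=\sum_c\nu_cj_c/s$ and $\bar d=\sum_c\nu_cd_c/s$. We have $\sum_v\nu(v)=s\bar j$, and convexity gives $y+1\ge(s+1)^{y/s}$ for $0\le y\le s$. Therefore

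$$P_h(\nu)\le(6k)^{-\bar j},\qquad\text{and likewise}\qquad P_g(\nu)\le(6k)^{-\bar d}.$$

Thus $P_h(\nu)P_g(\nu)$ is at most each of $X=P_h(\nu)(6k)^{-\bar d}$ and $Y=P_g(\nu)(6k)^{-\bar j}$. It follows that

$$P_h(\nu)P_g(\nu)\le\sqrt{XY}\le\tfrac12\big(2^{\bar d-\bar j}X+2^{\bar j-\bar d}Y\big).$$

The inequality of arithmetic and geometric means, with weights $\nu_c/s$, gives

$$2^{\bar d-\bar j}X=P_h(\nu)\,2^{-\bar j}(3k)^{-\bar d}\le P_h(\nu)\sum_c\frac{\nu_c}{s}\,2^{-j_c}(3k)^{-d_c}.$$

Sum over $\nu$, apply (4), and treat $Y$ symmetrically. The result is

$$E|\langle m_h,m_g\rangle|^{2s}\le\tfrac12\big(\Phi(h,g)+\Phi(g,h)\big),\qquad \Phi(h,g)=\sum_{c\in Q}4^{-j_c}(3k)^{-d_c}.$$

A fixed $h$ has at most $2^j$ descendants at distance $j$, and each has at most $k^d$ ancestors at distance $d$. Summing over all $g$ incomparable with $h$,

$$\sum_g\Phi(h,g)\le\sum_{j,d\ge1}2^{-j}3^{-d}=\tfrac12 .$$

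Incomparable pairs contribute at most $\frac12|T|$, and $\frac25+\frac12=\frac9{10}$. □

**Proof of Theorem 3:** Put $s=6k-1$ and fix a non-empty set $T$ of nodes. In a $k$-dag contained in $D$, select two links leaving each hidden node. Set all other coefficients of $D$ to zero. By Lemma 10, the selected links can be given complex coefficients for which the Gram matrix $G$ of the unit vectors $m_v^{\otimes s}$, $v\in T$, satisfies $\sum_{h,g}|G_{hg}|^2\le1.9|T|$. The Cauchy–Schwarz inequality, applied to its eigenvalues, gives

$$\operatorname{rank}G\ge\frac{(\operatorname{tr}G)^2}{\sum_{h,g}|G_{hg}|^2}>\frac{|T|}2 .$$

Let $M_T$ be the matrix with columns $m_v^{\otimes s}$, $v\in T$. Its minors are real polynomials in the coefficients of $D$. A polynomial that is non-zero at one complex point is non-zero at almost every real point. There are finitely many sets $T$, so for almost all real coefficients,

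$$\operatorname{rank}M_T>|T|/2\quad\text{for every non-empty }T. \tag{5}$$

Fix such coefficients. Suppose that $\sum_{v\in T}\lambda_vm_v^{\otimes2s}=0$, with $T$ non-empty and every $\lambda_v\neq0$. With $\Lambda=\mathrm{diag}(\lambda_v)$, this reads $M_T\Lambda M_T^{\mathsf T}=0$. The range of $\Lambda M_T^{\mathsf T}$ then lies in the kernel of $M_T$. Hence $\operatorname{rank}M_T\le|T|-\operatorname{rank}M_T$, contrary to (5).

This proves independence for $t=2s=12k-2$. A dependence among higher powers would yield one at this power, by contraction with a vector orthogonal to no $m_v$. □

**Proof of Theorem 4:** Suppose that $h$ is not an ancestor of $q$. If $q$ has no children, then $S(q)=\{q\}$ and $m_h(q)=0$, so $h$ does not mimic $q$. Otherwise choose a link $q\to c$ and fix all other coefficients. The expression (1) for $m_q$ has at least two non-zero terms, with disjoint supports. Varying $b_{qc}$ rescales one of them, and changes neither the others nor $m_h$. So at most one value of $b_{qc}$ produces mimicry. Fubini's theorem gives the first claim.

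In the absence of mimicry, (2) shows that $\succeq$ is exactly the ancestor relation. In a simple dag no link runs parallel to a longer directed path, so step 4 draws exactly the links. The nodes whose vectors are non-zero at $i$ are the ancestors of $i$, and the least of them is $i$. This justifies step 5.

Finally, write $z_v=\mu_vm_v$, where $\mu_v=1$ for observed $v$. Step 6 returns $b_{hq}\mu_h/\mu_q$, which is the coefficient of $h\to q$ in terms of the variables $x_v/\mu_v$. □

**Proof of Corollary 5:** For almost all $u$ the matrix $F_u$ has rank $N$, so a rival network $D'$ has at least $N$ nodes. Suppose that it has exactly $N$. Then its noise cumulants are non-zero and its tensor powers are independent. By Theorem 1 it has the same effect vectors as $D$, up to scale. Identify the two sets of nodes through these vectors, and suppose that $D'$ is simple.

By (2) in $D'$ and freedom from mimicry in $D$, ancestry in $D'$ implies ancestry in $D$. The node named $i$ in $D'$ and the node named $i$ in $D$ both have $i$ in their supports. Each is therefore an ancestor of the other in $D$, so they coincide.

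In either dag, the supports of the children of $h$ partition $S(h)\setminus\{h\}$. Each child in $D'$ descends in $D$ from a child in $D$, so the partition of $D'$ refines that of $D$. Thus $h$ has at least as many children in $D'$ as in $D$. Since proper descendants have smaller supports, equality forces the children to be the same. □

The next proof isolates one source by a product of linear forms. The device is classical in the proof of the Darmois–Skitovich theorem [11]. Here simplicity allows a single form to eliminate all ancestors of a node.

**Proof of Theorem 7:** Fix $h$, and take a shortest directed path from $h$ to an observed node $i$. Let its length be $\ell\le L$. Let $Q$ consist of the nodes off the path that are parents of nodes on it. Then $|Q|\le k+(k-1)\ell$. By acyclicity and simplicity, $h$ is an ancestor of no member of $Q$. Form the following list of unit vectors.

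- Include $\delta_i$. It is orthogonal to $m_g$ unless $g$ is an ancestor of $i$.
- If $\ell\ge1$, then $h$ is hidden and has a child off the path. Include $\delta_{i'}$, where $i'$ is a nearest observed descendant of that child. It is orthogonal to $m_g$ for every $g\neq h$ on the path.
- For each $q\in Q$, the restriction $m_h|_{S(q)}$ is non-zero at $i$ and so is not a multiple of $m_q$. Include a unit vector $u_q$, supported on $S(q)$, that is orthogonal to $m_q$ but not to $m_h$. By (2) it is orthogonal to $m_g$ for every ancestor $g$ of $q$.

Every ancestor of $i$ either lies on the path or is an ancestor of a member of $Q$. So each $m_g$ with $g\ne h$ is orthogonal to some vector in the list, while $m_h$ is orthogonal to none.

The list has at most $k(L+1)+1$ members. Extend it to length $t$ with copies of $\delta_i$, and let $f_h$ be its tensor product. Then $\langle f_h,m_g^{\otimes t}\rangle\ne0$ exactly when $g=h$. This proves independence, and recovery follows from Theorems 1 and 4. □

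**Proof of Theorem 8:** We use the stability of Jennrich's method [3, Theorem 2.3], in the following form. Consider a tensor $\sum_{v=1}^N y_v\otimes y'_v\otimes w_v$ whose dimensions are at most $K$. Suppose that the matrices with columns $y_v$ and $y'_v$ have full column rank and condition numbers at most $K$, that the lines of distinct $w_v$ make angles at least $1/K$, and that all the vectors have norms in $[1/K,K]$. Given $N$, and the entries to within a fixed power of $\varepsilon/K$, a randomized algorithm finds every rank-one term to within $\varepsilon$, in time polynomial in $K/\varepsilon$ and with probability at least $0.9$.

*Estimating the tensor.* By (c) and Hölder's inequality, a product of $j\le r$ observed variables has second moment at most $\rho^{-2j}$. There are at most $(n+1)^r$ such products. Each entry of $C_r$ is a sum of at most $r^r$ products of moments of total degree $r$, with coefficients at most $r!$ in absolute value. Since $n,r\le1/\rho$, we have $\|C_r\|\le\rho^{-O(r)}$. By Chebyshev's inequality, for any fixed $c$, a sample of size $\rho^{-O(r)}$ gives $C_r$ to within $\rho^{cr}$ with probability at least $0.9$.

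*Conditioning.* By (a), $\rho\le\|m_v\|_\infty\le1$. Return to the proof of Theorem 7. Condition (a) gives $|m_h(i)|,|m_h(i')|\ge\rho$, and $i\in W(q)$ for every $q\in Q$. By (b), we may choose $u_q$ supported on $W(q)$, orthogonal to $m_q$, and with $|\langle u_q,m_h\rangle|\ge\rho^2$.

For every $j\ge k(L+1)+1$ we thus obtain a unit tensor $f_h$ of order $j$, orthogonal to the other powers, with $|\langle f_h,m_h^{\otimes j}\rangle|\ge\rho^{2j}$. Hence the matrix $M_j$ with columns $m_v^{\otimes j}$ has least singular value at least $\rho^{2j}/\sqrt N$, and $N\le n^j$. Taking $j=r$ gives $|\kappa_h|\le\rho^{-2r}\|C_r\|$. For $g\neq h$, some factor of $f_h$ is orthogonal to $m_g$, so the lines of $m_g$ and $m_h$ make an angle at least $\rho^2/\sqrt n\ge\rho^3$. Tensor powers do not decrease this angle.

Put $t=\lfloor(r-1)/2\rfloor$. The flattening $M_t\,\mathrm{diag}(\kappa_v)\,M_{r-t}^{\mathsf T}$ of $C_r$ has exactly $N$ non-zero singular values, each at least $\rho^{O(r)}$. Thresholding its estimate reveals $N$. The stability theorem applies with $y_v=y'_v=m_v^{\otimes t}$, $w_v=\kappa_vm_v^{\otimes(r-2t)}$ and $K=\rho^{-O(r)}$.

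The leading left singular vector of the $n\times n^{r-1}$ flattening of each estimated term approximates the direction of $m_v$. With $c$ sufficiently large, we obtain vectors $\hat z_v$ satisfying

$$\|\hat z_v-z_v\|_\infty\le\varepsilon:=\rho^4/10,\qquad z_v=\pm\, m_v/\|m_v\|_\infty .$$

*Recovering the dag.* Put $\hat W(q)=\{i:|\hat z_q(i)|\ge\rho/2\}$, so that $W(q)\subseteq\hat W(q)\subseteq S(q)$. Accept a pair $(h,q)$ if some $\lambda$ with $\rho^2\le|\lambda|\le1/\rho$ satisfies

$$|\hat z_h(i)-\lambda\hat z_q(i)|\le2\varepsilon/\rho\quad\text{for all }i\in\hat W(q).$$

This is decided by intersecting intervals. By (2) and (a), every link is accepted.

Conversely, an accepted pair satisfies $|z_h-\lambda z_q|\le4\varepsilon/\rho=0.4\rho^3$ on $W(q)$. A coordinate at which $|z_q|=1$ belongs to $W(q)$, and there $|z_h|\ge\rho^2/2$. If $h$ were not an ancestor of $q$, condition (b) would force an error of at least $0.5\rho^3$.

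The transitive closure of the accepted pairs is therefore the ancestor relation, and step 4 recovers the links. The observed node $i$ is the least $v$ with $i\in\hat W(v)$. □

The last proof combines two standard devices: sets with equal power sums, as in the Prouhet–Tarry–Escott problem, and the comparison of Gaussian mixtures through their moments [17].

**Proof of Theorem 9:** Put $a=\lfloor k/2\rfloor$. Let $A_+$ and $A_-$ be the sets on which the Chebyshev polynomial of degree $a$ equals $\frac12$ and $-\frac12$, respectively, and let $A=A_+\cup A_-$. Each of the two sets has $a$ members, of the form $\cos(j\pi/(3a))$ with $0<j<3a$. Distinct members of $A$ differ by at least $1-\cos(\pi/(3a))\ge1/(2k^2)$.

The two defining polynomials differ only in their constant terms. By Newton's identities, $A_+$ and $A_-$ have equal power sums of every degree below $a$. Define $\mathrm{sgn}(y)$ for $y\in A^L$ to be $-1$ raised to the number of coordinates in $A_-$. A monomial of degree below $aL$ has some exponent below $a$. Hence

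$$\sum_{y\in A^L}\mathrm{sgn}(y)f(y)=0\quad\text{for every polynomial $f$ of degree below }aL. \tag{6}$$

*The networks.* For $0\le\ell\le L$, level $\ell$ consists of the pairs $(w,y)$ with $w\in\{0,1\}^{L-\ell}$ and $y\in A^\ell$. Level $0$ is observed. For $\ell\ge1$, the node $(w,y_1\dots y_\ell)$ has the children

$$(w0,\ y_1\dots y_{\ell-1})\qquad\text{and}\qquad(w1,\ y_2\dots y_\ell).$$

All coefficients are $\beta$, except that the link from a level-one node $(w,y_1)$ to the observed node $w1$ has coefficient $\beta(2+y_1)$.

The two children of a node have no common descendant, and each node has at most $2a\le k$ parents. This is therefore a $k$-dag. The support of $(w,y)$ consists of the observed nodes with prefix $w$. By induction, each non-zero entry of its vector is $\beta^\ell$ times one of $1,2+y_1,\dots,2+y_\ell$. Which of these appears at a given coordinate does not depend on $y$, and all of them appear. Write $m_y$ for the vector of the top node $y\in A^L$. It is an affine function of $y$.

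Fix a top node $y^*$ of negative sign. The network $D^+$ retains, at the top level, only the positive nodes and $y^*$. The network $D^-$ retains only the negative nodes. Top nodes have independent uniform signs $\xi_y\in\{\pm1\}$ as noise, with one exception: in $D^-$, the node $y^*$ has noise $(\xi_{y^*}+\xi')/\sqrt2$, where $\xi'$ is another sign, and its two coefficients are multiplied by $\sqrt2$. Thus $D^+$ has one more hidden node than $D^-$, which is claim 2.

A node of level $L-1$ originally had $a$ parents of each sign. Consequently, every node below the top has the same sum of squared incoming coefficients in both networks. This sum is at most $9k\beta^2\le\frac12$. Give each such node the same noise in both networks, with the variance that makes its variable have unit variance. For a hidden node use a scaled sign. For an observed node use a scaled sign plus an independent Gaussian of variance $\frac14$.

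*The margin.* We have $1/\rho\ge(8k)^{2L+2}\ge\max(n,2r)$. Condition (a) is immediate, and $W(q)=S(q)$ for every $q$.

For (b), observe that supports are nested or disjoint, and that the non-zero entries of any vector are within a factor of three of one another. Let $h$ not be an ancestor of $q=(w,y)$. Disjoint supports require no argument. In the other cases, scale $m_q$ to have entries $1$ and $2+y_j$, and let $\Delta$ be the left side of (b) after the scaling of $m_h$ indicated below.

- If $S(h)\subsetneq S(q)$, scale $m_h$ to have maximum one. A coordinate outside $S(h)$ gives $|\lambda|\le\Delta$. The largest coordinate of $m_h$ then gives $1\le4\Delta$, so $\Delta\ge\rho$.
- If $S(h)\supseteq S(q)$, then $h$ has a descendant $(w,y')$ with $y'\ne y$. Scale $m_h|_{S(q)}$ to have entries $1$ and $2+y'_j$. Then $|1-\lambda|\le\Delta$, and hence $|y'_j-y_j|\le4\Delta$ for every $j$. So $\Delta\ge1/(8k^2)\ge3\rho$.

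This proves (b), and with it freedom from mimicry.

The even cumulants of a uniform sign are the tangent numbers up to sign, so they are non-zero integers. Hence $|\kappa_v|\ge2^{-r}$ for every node. Each observed variable is a linear combination of independent signs and a Gaussian, with total variance one. Its even moments are at most those of a standard Gaussian, so $E\,x_i^{2r}\le(2r)^r$. This proves (c) and completes claim 1.

*Indistinguishability.* In $D^\pm$ the observed vector is a sum $Y^\pm+Z+R$ of independent terms. Here

$$Y^\pm=\sum_{\mathrm{sgn}(y)=\pm1}\xi_ym_y,$$

the vector $2Z$ is standard Gaussian, and $R$ has the same distribution in both networks. The term $R$ includes one signed copy of $m_{y^*}$.

The cumulants of order $j$ of $Y^+$ and $Y^-$ differ by a multiple of $\sum_y\mathrm{sgn}(y)\,m_y^{\otimes j}$. By (6) this vanishes for $j<aL$. This proves claim 3, and shows that the moments of $Y^+$ and $Y^-$ agree at those orders.

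Since $k\beta\le\sqrt\beta/8$ and $L\ge2$, we always have

$$\|2Y^\pm\|\le6(\sqrt2\,k\beta)^L\le\beta^{L/2}\le\rho^{1/3}=:\eta .$$

The density of $2Y^\pm+2Z$ with respect to the standard Gaussian measure is $\varphi^\pm(z)=E\exp(\langle2Y^\pm,z\rangle-\frac12\|2Y^\pm\|^2)$. Under that measure, the functions $\exp(\langle p,z\rangle-\frac12\|p\|^2)$ for two vectors $p,p'$ have inner product $\exp\langle p,p'\rangle$. Expanding this exponential,

$$\|\varphi^+-\varphi^-\|_2^2=\sum_{j\ge aL}\frac{\|E(2Y^+)^{\otimes j}-E(2Y^-)^{\otimes j}\|^2}{j!}\le4\eta^{2aL},$$

where we used $aL\ge2$. The total variation distance is therefore at most $\eta^{aL}\le\rho^{kL/9}$, and adding $R$ cannot increase it.

For $J$ independent samples the distance is at most $J\rho^{kL/9}$. A test that succeeds with probability $2/3$ on both networks requires a distance of at least $1/3$. This proves claim 4. □
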